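# Optimal Worst-Case Rate of the Dai–Yuan Method with and without Line Search: Strongly Convex Functions and Sufficient-Decrease Rules

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the best dimension-free worst-case rate that a deterministic steplength rule with sufficient decrease can give the unrestarted Dai–Yuan (DY) conjugate gradient method. Let the objective function be $\mu$-strongly convex with $L$-Lipschitz gradient, let $\kappa=L/\mu>1$, and put $\nu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We prove two results. (1) A steplength formula without line search, whose only parameters are $L$ and the number $N$ of iterations, reduces the error in the function value by a factor $O(N^{-1/\nu})$. (2) In dimension $2N+O(1)$, no deterministic rule satisfying the Armijo inequality with a fixed constant has a better order, even if it knows the function and its gradient on the whole of each search ray. The constants depend only on $\kappa$ and the Armijo constant. In particular, line search cannot improve the worst-case order within this class of rules, and on $\ell^2$ no rule of the class makes the method converge linearly on all such functions.

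**Keywords** unconstrained optimization; conjugate gradient method; line search; worst-case complexity; lower bound

**MR(2010) Subject Classification** 90C30; 65K05; 90C60

## 1. Introduction

Consider the unconstrained problem
$$\min_{x\in\Re^n} f(x). \tag{1.1}$$
Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The conjugate gradient method of Dai and Yuan [1], called the DY method below, is
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}\,d_k. \tag{1.3}$$
Only the steplength $\alpha_k>0$ remains to be chosen. The usual line searches try several points in order to secure, among other things, the sufficient decrease condition
$$f_{k+1}\le f_k+\sigma\alpha_kg_k^Td_k,\qquad 0<\sigma<1. \tag{1.4}$$

Attempts to avoid these trials go back to Dixon [2]. Sun and Zhang [3] proved global convergence of several classical conjugate gradient methods with $\alpha_k=-\delta g_k^Td_k/d_k^TQ_kd_k$, where $Q_k$ is positive definite. Related formulae were studied in [4–6]. Chen and Chen [7] introduced a formula that we write as
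$$\alpha_k=-\frac{\delta_k}{L}\,\frac{g_k^Td_k}{\|g_k\|^2+\|d_k\|^2}, \tag{1.5}$$
with $\delta_k$ constant and $L$ a Lipschitz constant of the gradient. Their result for the DY method is global convergence on strongly convex functions, and they propose the design of other formulae as a research topic.

Global convergence does not say which formula is best, or how much is lost by giving up the line search. Little is known about rates. Powell [8] observed that the Fletcher–Reeves method, which equals the DY method under exact line search, can keep taking very short steps. Nemirovsky and Yudin [9] gave strongly convex examples on which classical conjugate gradient methods are not accelerated. Das Gupta, Freund, Sun and Taylor [10] obtained the first nonasymptotic bound for the Fletcher–Reeves method. It assumes exact line search, and its contraction factor deteriorates with $k$. Karimi and Vavasis [11] obtained optimal rates by changing the method, so that it switches to accelerated gradient steps when necessary. We know of no earlier work that identifies the best rate of the DY method over a general class of steplength rules.

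We answer both questions for all deterministic rules that satisfy (1.4). On $\mu$-strongly convex functions with $\kappa=L/\mu>1$, the best dimension-free worst-case relative error after $N$ iterations has the exact order
$$N^{-(\sqrt\kappa+1)/(\sqrt\kappa-1)}.$$
It is attained by (1.5) with $\delta_k=k/(2N)$ (Theorem 2.7), and no rule of the class improves it (Theorem 3.8). Thus the classical convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the linear method reappears as the exponent in the iteration complexity of the nonlinear one. The same formula gives the error $O(1/N)$ on convex functions with Lipschitz gradient and a minimizer, provided the direction is kept whenever the denominator in (1.3) vanishes.

Several tools are borrowed. The recursion for $\|d_k\|^2/(g_k^Td_k)^2$ comes from [1], the resisting oracle from [9], and the interpolation theorem from [12, 13]. Inequalities like (2.7) are used for inertial dynamics in [14], and the projection argument in the convex case is that of Polyak [15]. Our lower bound uses a function that changes its value although its gradient is negligible, an idea that goes back to Whitney [16]. Slowly decaying spirals give lower bounds for the heavy-ball method with constant parameters in [17].

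Section 2 analyzes the formula, and Section 3 proves the lower bound.

## 2. Analysis of the rate without line search

Let $\mathcal F_{\mu,L}$, $0\le\mu<L$, be the class of functions $f$ with $L$-Lipschitz gradient $g$ for which $f-\frac\mu2\|\cdot\|^2$ is convex. Put
$$\nu=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\in(0,1].$$

**Assumption 2.1** The function $f$ belongs to $\mathcal F_{\mu,L}$ and has a minimizer $x^*$, with value $f^*$.

In all lemmas and proofs we normalize $x^*=0$ and $f^*=0$. The method stops if $g_k=0$, and in this section we may assume that this does not happen.

**Lemma 2.2** ([12] for finite sets, [13] in general) *Values $f(x)$ and vectors $g(x)$, given on a subset of a real Hilbert space, are the values and gradients of a function in $\mathcal F_{\mu,L}$ if and only if all $x,y$ in the subset satisfy*
$$f(y)-f(x)-g(x)^T(y-x)\ge\frac\mu2\|y-x\|^2+\frac{\|g(y)-g(x)-\mu(y-x)\|^2}{2(L-\mu)}. \tag{2.1}$$

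The result in [13] is stated for $\mu=0$. The general case follows by applying it to $f-\frac\mu2\|\cdot\|^2$.

**Lemma 2.3** *Suppose that Assumption 2.1 holds with $\mu>0$ and that all $\alpha_k>0$. Then the DY method is well defined and is equivalent to*
$$q_0=0,\quad \theta_k=1-g_k^Tq_{k-1},\quad w_k=\frac{\theta_k}{\|g_k\|^2},\quad q_k=q_{k-1}+w_kg_k,\quad x_{k+1}=x_k-h_kq_k, \tag{2.2}$$
*where $d_k=-q_k/w_k$ and $h_k=-\alpha_kg_k^Td_k>0$. With $p_k=\|q_k\|^2$, we have*
$$g_k^Tq_k=1,\qquad p_{k+1}-p_k=(2-\theta_{k+1})w_{k+1},\qquad \mu h_kp_k\le\theta_{k+1}\le Lh_kp_k. \tag{2.3}$$

**Proof** The two identities in (2.3) follow directly from (2.2). The inequalities follow from $\theta_{k+1}=(g_k-g_{k+1})^T(x_k-x_{k+1})/h_k$. Clearly $d_1=-q_1/w_1$. If $d_k=-q_k/w_k$ with $w_k>0$, then $d_k^T(g_{k+1}-g_k)=\theta_{k+1}/w_k>0$, and (1.3) gives
$$d_{k+1}=-g_{k+1}-q_k/w_{k+1}=-q_{k+1}/w_{k+1}. \qquad\square$$

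In these variables, formula (1.5) reads
$$h_k=\frac{\delta_k}{L\,(p_k+\theta_k^2/\|g_k\|^2)}. \tag{2.4}$$

**Remark 2.4** If $\mu=0$, the denominator in (1.3) may vanish. We then define the method by (2.2) and (2.4), which simply keep the previous direction. The relations (2.3) still hold.

**Lemma 2.5** *Suppose that Assumption 2.1 holds and that (2.4) is used with $0<\delta_k\le\frac12$. Then*
$$\frac{\delta_k}{2Lp_k}\le h_k\le\frac{\delta_k}{Lp_k},\qquad \Big(1-\frac{\delta_k}2\Big)h_k\le f_k-f_{k+1}\le h_k. \tag{2.5}$$
*In particular, (1.4) holds with $\sigma=\frac34$.*

**Proof** The upper bound on $h_k$ is clear. Together with (2.3) it gives $0\le\theta_k\le1$ for all $k$. Since $g_k^Tq_k=1$, we have $\|g_k\|^{-2}\le p_k$, and the lower bound on $h_k$ follows. The last two inequalities follow from $f_k-h_k\le f_{k+1}\le f_k-h_k+\frac L2h_k^2p_k$. □

**Lemma 2.6** *Under the hypotheses of Lemma 2.5, put $a=\nu/(64\kappa)$ if $\mu>0$, and $a=f_1/(8L\|x_1\|^2)$ if $\mu=0$. Then there are numbers $Y_k$ with $Y_1=1$ and*
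$$Y_k+a\delta_k\le Y_{k+1}\le Y_k\,(f_k/f_{k+1})^{\nu+3\delta_k}. \tag{2.6}$$

**Proof** Put $t_k=1-f_{k+1}/f_k$. Then $t_k\le\ln(f_k/f_{k+1})$, and (2.5) gives $t_k\le h_k/f_k\le(1+\delta_k)t_k$.

(1) Let $\mu>0$. Taking $y=0$ in (2.1), we obtain
$$g^Tx-f(x)\ge\frac{\|g\|^2+\mu L\|x\|^2-2\mu g^Tx}{2(L-\mu)}\ge\frac{g^Tx}{\sqrt\kappa+1},$$
that is,
$$(1+\nu)\,g(x)^Tx\ge2f(x). \tag{2.7}$$
Let $b_k=x_k^Tq_k$. Then $b_{k+1}-b_k=-h_kp_k+w_{k+1}g_{k+1}^Tx_{k+1}$. Since $2w_{k+1}\ge p_{k+1}-p_k$, (2.7) gives
$$f_{k+1}p_{k+1}-[f_{k+1}+(1+\nu)h_k]p_k\le(1+\nu)(b_{k+1}-b_k).$$
Define
$$Y_{k+1}=Y_k\,\frac{f_{k+1}+(1+\nu)h_k}{f_k},\qquad Z_k=\frac{f_kp_k}{Y_k}.$$
Then
$$1+\nu h_k/f_k\le Y_{k+1}/Y_k\le1+(\nu+2\delta_k)t_k, \tag{2.8}$$
which proves the second inequality in (2.6).

Moreover $Z_{k+1}-Z_k\le(1+\nu)(b_{k+1}-b_k)/Y_{k+1}$, and $Z_1\le(1+\nu)b_1$ by (2.7). Summation by parts yields
$$Z_k\le(1+\nu)\Big[\frac{b_k}{Y_k}+\sum_{j<k}b_j\Big(\frac1{Y_j}-\frac1{Y_{j+1}}\Big)\Big].$$
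Strong convexity gives $|b_j|\le\sqrt{2Z_jY_j/\mu}$. Also $\sqrt{Y_j}\,(Y_j^{-1}-Y_{j+1}^{-1})\le2(Y_j^{-1/2}-Y_{j+1}^{-1/2})$. Hence $\bar Z=\max_{j\le k}Z_j$ satisfies $\bar Z\le4\sqrt{2\bar Z/\mu}$, so $Z_k\le32/\mu$. By (2.5),
$$\frac{h_k}{f_k}\ge\frac{\delta_k}{2LZ_kY_k}\ge\frac{\delta_k}{64\kappa Y_k}.$$
Now (2.8) gives the first inequality in (2.6).

(2) Let $\mu=0$, so that $\nu=1$. Put
$$z_k=x_k-f_kq_k,\qquad D_1=\|x_1\|,\qquad D_{k+1}=D_k(1+\delta_kh_k/f_k).$$
Convexity gives $g_k^Tz_k=g_k^Tx_k-f_k\ge0$. Therefore
$$\|z_k\|\le\|z_k+f_kw_kg_k\|=\|x_k-f_kq_{k-1}\|. \tag{2.9}$$

We claim that $\|x_k\|,\|z_k\|\le D_k$. For $k=1$ this follows from (2.9). If it holds for $k$, then $\|q_k\|\le2D_k/f_k$, and (2.9) and (2.5) give
$$\|z_{k+1}\|\le\|z_k-(h_k+f_{k+1}-f_k)q_k\|\le D_{k+1}.$$
Also $h_k\le\delta_k\|g_k\|^2/L\le f_k$, so $x_{k+1}$ lies between $x_k$ and $z_k$. This proves the claim.

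It follows that $h_k/f_k\ge\delta_kf_k/(8LD_k^2)$. Take $Y_k=D_k^2f_1/(D_1^2f_k)$. By (2.5),
$$1+\frac{h_k}{f_k}\le\frac{Y_{k+1}}{Y_k}\le e^{3\delta_kt_k}\frac{f_k}{f_{k+1}},$$
and (2.6) follows. □

**Theorem 2.7** *Suppose that Assumption 2.1 holds and that $x_k$ is given by (1.2), (1.3) and (1.5), with the convention of Remark 2.4 if $\mu=0$.*

*(1) If $\delta_k=\delta\in(0,\frac12]$, then with $a$ as in Lemma 2.6,*
$$f_{k+1}-f^*\le(f_1-f^*)(1+a\delta k)^{-1/(\nu+3\delta)}\quad\text{for all }k.$$

*(2) If $\delta_k=k/(2N)$ for $k=1,\dots,N$, then*
$$f_{N+1}-f^*\le e^{6/\nu^2}(f_1-f^*)\Big(1+\frac{\nu N}{256\kappa}\Big)^{-1/\nu}\quad\text{if }\mu>0, \tag{2.10}$$
$$f_{N+1}-f^*\le\frac{32e^6L\|x_1-x^*\|^2}{N}\quad\text{if }\mu=0. \tag{2.11}$$

**Proof** Part (1) is immediate from (2.6). For part (2), (2.6) gives $Y_k\ge y_k:=1+ak(k-1)/(4N)$ and
$$\ln\frac{f_1}{f_{N+1}}\ge\sum_{k=1}^N\frac{\ln(Y_{k+1}/Y_k)}{\nu+3\delta_k}\ge\sum_{k=1}^N\frac{\ln(y_{k+1}/y_k)}{\nu+3\delta_k}.$$
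The second inequality follows by summation by parts, because the weights $1/(\nu+3\delta_k)$ decrease.

Since $a\le1$, we have $\ln(y_{k+1}/y_k)\le4/k$. Since $1/(\nu+3\delta_k)\ge1/\nu-3\delta_k/\nu^2$, the last sum is at least $\nu^{-1}\ln y_{N+1}-6/\nu^2$. Finally, $y_{N+1}\ge1+aN/4$. □

## 3. Analysis of general steplength rules

In this section $0<\mu<L$. Let $\ell_k=\{x_k+\alpha d_k:\alpha\ge0\}$ be the $k$th search ray.

**Assumption 3.1** The steplength $\alpha_k>0$ is a deterministic function of the restrictions of $f$ and $\nabla f$ to $\ell_1,\dots,\ell_k$. It may also depend on $\mu,L,n,N,x^*$ and $f^*$. There is a fixed $\sigma\in(0,1)$ such that (1.4) holds at every iteration, for every $f\in\mathcal F_{\mu,L}$ and every $x_1$.

**Remark 3.2** This covers all deterministic implementations of the Armijo, Goldstein, Wolfe and strong Wolfe searches. It covers exact line search, with $\sigma=1/(2\kappa)$. It also covers every formula with $0<\alpha_k\le-\delta g_k^Td_k/(L\|d_k\|^2)$ for a fixed $\delta<2$. Trial points are not counted in the lower bound.

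After multiplying $f$ by a constant, we may assume that $\mu L=1$. Then $\nu=(1-\mu)/(1+\mu)$.

We announce values and gradients on one ray at a time, and $q_k$ is computed from them by (2.2). An opponent answers with any *legal* step, that is, any $h_k>0$ with $f_{k+1}\le f_k-\sigma h_k$. At the end we show that the announced data come from a function in $\mathcal F_{\mu,L}$.

The plan is as follows. A first phase makes $q_k$ almost orthogonal to $x_k$, so that the iterates circle the origin. In a second phase the function near the iterates is about $\frac12\|x\|^2+\Psi$, where $\Psi$ is almost constant locally but is kept close to $\frac\nu2\|x_k\|^2$. This forces $p_k$ to grow like $f_k^{-1-\nu}$. Since $\Psi$ changes from one revolution to the next, the revolutions must be kept apart. We do this by moving the plane of rotation into new dimensions.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and $\sigma$. The number $\varepsilon>0$ is fixed and is sufficiently small in terms of these constants. Put
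$$r_k=\|x_k\|,\qquad J_k=\big(r_k^2p_k-(x_k^Tq_k)^2\big)^{1/2}.$$
The line containing $\ell_k$ has distance $J_k/\|q_k\|$ from the origin.

**Lemma 3.3** *Suppose that the data on $\ell_k$ come from a function whose Hessian is $I+O(\varepsilon)$ on $\ell_k$ and $I+O(\tau)$ on $[x_k,x_{k+1}]$, where $\tau=O(\varepsilon)$. If the step is legal and $g_{k+1}\neq0$, then*
$$h_kp_k\le3,\qquad \sigma h_k\le f_k-f_{k+1}\le h_k,\qquad 0<\theta_{k+1}=(1+O(\tau))h_kp_k<2,$$
$$p_{k+1}-p_k=(1+O(\tau))\,\frac{2p_k(f_k-f_{k+1})}{\|g_{k+1}\|^2}>0. \tag{3.1}$$

**Proof** Taylor's formula gives $\theta_{k+1}=\lambda h_kp_k$ and $f_k-f_{k+1}=h_k(1-\lambda'h_kp_k/2)$, with $\lambda,\lambda'=1+O(\tau)$. Legality means that $1-\lambda'h_kp_k/2\ge\sigma$. Hence $h_kp_k\le3$ and
$$1-\theta_{k+1}/2=(1+O(\tau))(1-\lambda'h_kp_k/2).$$
Now use the second identity in (2.3). □

The next lemma provides the first phase.

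**Lemma 3.4** *There are $n_0$ and $R_0$, depending only on $\kappa,\sigma,\varepsilon$, with the following property. In every dimension $n\ge n_0$ there are a subspace $V$ of dimension $n_0$, a point $x_1\in V$, and a smooth function $\phi_0$ with $\|\nabla^2\phi_0\|\le\varepsilon$ that vanishes for $\|x\|\le2$. If $\frac12\|x\|^2+\phi_0$ is announced and the steps are legal, then $f_1=R_0^2/2$ and all rays lie in $V$. If $\ell_k$ is the first ray that meets the closed unit ball, then*
$$g_k=x_k,\qquad J_k\ge\varepsilon^{-5},\qquad 1<r_k^2\le1+J_k^{-2}. \tag{3.2}$$

**Proof** Put $\bar J=\varepsilon^{-5}$. We choose $\zeta>0$ small in terms of $\varepsilon$, then an integer $m$ large, and then $R_0$ large. Let $e_{-1},e_0,\dots,e_m$ be an orthonormal basis of $V$, and let $x_1=R_0e_{-1}$. Fix a smooth $b:\Re\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
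$$\lambda(x)=\frac1\zeta\ln\frac{R_0}{\|x\|},\qquad b_j(x)=b(\lambda(x)-j),\qquad \phi_0(x)=\zeta^3\|x\|\sum_{j=0}^mb_j(x)\,e_j^Tx.$$
Then $\phi_0=O(\zeta^3\|x\|^2)$, $\nabla\phi_0=O(\zeta^2\|x\|)$ and $\nabla^2\phi_0=O(\zeta)$.

The announced gradient is a multiple of $x$ plus $\zeta^3\|x\|\sum_jb_j(x)e_j$. Thus the rays lie in $V$. For $j\ge0$, we have $e_j^Tx_l=0$ unless $b_j$ was nonzero at an earlier iterate. Write $\lambda_k=\lambda(x_k)$. Since $f_k$ decreases and $g_k^Tq_k=1$,
$$\lambda_l\ge\lambda_k-\tfrac12\quad(l\ge k),\qquad r_k\|q_k\|\le2(J_k+1). \tag{3.3}$$

Let $M_k=x_kq_k^T-q_kx_k^T$. In the chosen basis, $J_k^2$ is the sum of the squares of the entries of $M_k$ above the diagonal. By (2.2), $M_k-M_{k-1}=w_k(x_kg_k^T-g_kx_k^T)$, with $M_0=0$. Hence, for $j\ge0$,
$$M_ke_j=\zeta^3\sum_{l\le k}w_lr_l\Big(b_j(x_l)x_l-(e_j^Tx_l)\sum_{j'=0}^mb_{j'}(x_l)e_{j'}\Big). \tag{3.4}$$

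Let $k_0$ be the first index with $J_k\ge2\bar J$, or $\infty$ if there is none. Suppose that $k\le l\le k_0$ and $\lambda_l\le\lambda_k+5$. The steps from $x_k$ to $x_l$ satisfy $\sum h_t\le(f_k-f_l)/\sigma\le C\zeta r_k^2$ and $\|q_t\|\le C\bar J/r_k$. For small $\zeta$, Lemma 3.3 therefore gives
$$\|x_l-x_k\|\le r_k/2,\qquad \theta_k+\dots+\theta_l\le3. \tag{3.5}$$

*A lower bound up to $k_0$.* Let $V_j$ be spanned by $e_{-1}$ and the $e_{j'}$ with $0\le j'\le j-3$. The first iterate $\bar x$ with $\lambda(\bar x)>j-3$ lies in $V_j$. If $e_j^Tx_l\ne0$, then $\lambda_l>j-2$ by (3.3), so the second term in (3.4) is orthogonal to $V_j$. By (3.5), every $x_l$ with $l\le k_0$ and $b_j(x_l)\neq0$ is within $\|\bar x\|/2$ of $\bar x$. Take the inner product of (3.4) with $\bar x/\|\bar x\|$, square, and sum over $j$. This gives
$$J_k^2\ge c\zeta^6\sum_{j=0}^m\Big(\sum_{l\le k}\theta_lb_j(x_l)\Big)^2\qquad(k\le k_0). \tag{3.6}$$

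*A lower bound after $k_0$.* Let $U$ be spanned by $e_{-1}$ and the $e_j$ with $0\le j\le\lambda_{k_0}-2$. By (3.3), the $U\times U$ block of $M_k$ is constant for $k\ge k_0$. At most four of the columns $M_{k_0}e_j$ with $e_j\notin U$ are nonzero. They involve only iterates with $\lambda_l>\lambda_{k_0}-4$, so they are $O(\zeta^3)$ by (3.4) and (3.5). Hence $J_k\ge2\bar J-O(\zeta^3)\ge\bar J$ for all $k\ge k_0$.

*Choice of $m$ and $R_0$.* Since $\theta_1b_0(x_1)=1$, we now have $J_k\ge c\zeta^3$ for every $k$. By (3.3),
$$\operatorname{dist}(0,\ell_k)\ge c_1\zeta^3r_k \tag{3.7}$$
for a constant $c_1>0$. Inductively, no iterate is stationary, and $f_{k+1}\ge c\zeta^6f_k$. Since $p_k\ge\|g_k\|^{-2}$, it follows that
$$\theta_{k+1}\ge c(1-f_{k+1}/f_k)\ge c\zeta^6\ln(f_k/f_{k+1}).$$
If $k$ is the first index with $\lambda_k>m$, then $\sum_{l<k}\theta_l\ge c\zeta^7m-2$. Each $x_l$ with $l<k$ has $b_j(x_l)=1$ for some $j$. If $k\le k_0$, then (3.6) and the Cauchy–Schwarz inequality give
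$$J_{k-1}^2\ge c\zeta^6\,\frac{(c\zeta^7m-2)^2}{m+1}>4\bar J^2$$
for large $m$, a contradiction. Thus $J_l\ge\bar J$ whenever $\lambda_l>m$.

Choose $R_0$ so that $\lambda(x)>m+1$ for $0<\|x\|\le\max\{2,1/(c_1\zeta^3)\}$. Let $\ell_k$ be the first ray that meets the unit ball. By (3.7), $\lambda_k>m+1$. Hence $J_k\ge\bar J$, $g_k=x_k$ and $x_k^Tq_k=1$. The distance of the line from the origin is then $r_kJ_k/\sqrt{J_k^2+1}$, and it is at most $1$. Finally, $r_k>1$ because $x_k\in\ell_{k-1}$. □

We now describe the second phase. It starts at the index $k_1$ given by (3.2), before the data on $\ell_{k_1}$ are announced. Put $J=J_{k_1}$, and assume that $n\ge n_0+2N$.

Let $W$ be the sum of $\operatorname{span}\{x_{k_1},q_{k_1}\}$ and a $2N$-dimensional subspace orthogonal to $V$. Identify $W$ isometrically with $\mathbb C^{N+1}$ so that
$$\operatorname{span}\{x_{k_1},q_{k_1}\}=\mathbb C\Gamma,\qquad \Gamma=\frac{(1,\dots,1)}{\sqrt{N+1}},\qquad (\mathrm ix_{k_1})^Tq_{k_1}<0.$$
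The notation $x^Ty$ always means the real inner product. On $W$, let $B$ be diagonal with entries $t_l=(2l-N)/(N+1)$, $0\le l\le N$. On $W^\perp$, let $B=0$. Since $\sum t_l=0$, the operator $B$ maps each plane $\mathbb Ce^{\mathrm isB}\Gamma$, $s\in\Re$, into its orthogonal complement.

**Lemma 3.5** *Let $z,z'\in\mathbb C$ have real parts in $[-1,1]$, and let $0<s=|\operatorname{Im}(z-z')|\le N+1$. The smallest angle $\varphi$ between the planes $\mathbb Ce^{zB}\Gamma$ and $\mathbb Ce^{z'B}\Gamma$ satisfies*
$$\sin\varphi\ge c\min\{1,s\},\qquad \cos\varphi\le C\big(s^{-1}+|\operatorname{Re}z|+|\operatorname{Re}z'|\big).$$

**Proof** If the real parts vanish, then
$$\cos\varphi=\frac{|\sin s|}{(N+1)\sin(s/(N+1))}\le\frac{1.2}{s}.$$
The second inequality follows, since $\|B\|\le1$.

Lagrange's identity and the inequality $|1-\rho e^{\mathrm it}|^2\ge4\rho\sin^2(t/2)$ give $\sin^2\varphi\ge cA(s)$, where
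$$A(s)=\frac2{(N+1)^2}\sum_{l,l'}\sin^2\frac{s(t_l-t_{l'})}2 .$$
When the real parts vanish, $\sin^2\varphi=A(s)$. Hence $A(s)\ge0.64$ for $s\ge2$. For $s\le2$ we have $A(s)\ge cs^2$, because the $t_l$ have variance at least $\frac14$. □

Fix a smooth $\omega:\Re\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth real function $\chi$, supported in $[2,3]$, with
$$\int\chi(\vartheta)\,d\vartheta=2,\qquad\int\chi(\vartheta)e^{2\mathrm i\vartheta}\,d\vartheta=0. \tag{3.8}$$
It exists because $1,\cos2\vartheta,\sin2\vartheta$ are linearly independent on $[2,3]$. Put $\gamma=\nu/4$ and
$$\bar\eta(r)=\varepsilon r^\gamma(1-r+J^{-1/2})^8,\qquad \eta(r)=\omega(J^2(1-r))\,\bar\eta(r),$$
$$\phi_1(x)=\phi_0(x)+\tfrac12\eta(\|x\|)\,x^TBx,\qquad H(t)=\frac{\nu t}{1+\nu}\max\{0,1-(16t)^{\gamma/2}\}.$$
The function $H$ is $1$-Lipschitz, and $0\le H(t)\le t/2$.

Outside the unit ball $\phi_1=\phi_0$, so $\phi_1$ agrees with all earlier announcements. On $[1-J^{-2},1]$ we have $\bar\eta=O(\varepsilon J^{-4})$ and $\bar\eta'=O(\varepsilon J^{-7/2})$. Therefore, uniformly in $J$,
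$$\eta+r|\eta'|+r^2|\eta''|\le C\varepsilon r^\gamma,\qquad \|\nabla^2\phi_1(x)\|\le C\varepsilon\min\{1,\|x\|\}^\gamma. \tag{3.9}$$

The second phase is divided into stages $j=1,2,\dots$, each of about half a revolution. Stage $j$ starts at an index $k_j$. With $s_1=\Psi_1=0$, put
$$R_j=r_{k_j},\quad \varepsilon_j=\varepsilon R_j^\gamma,\quad \eta_j=\bar\eta(R_j),\quad s_{j+1}=s_j+\frac\pi2\eta_j,\quad \Psi_{j+1}=H(f_{k_j}).$$
Let $P_j$ be the orthogonal projection onto $\Pi_j=\mathbb Ce^{\mathrm is_jB}\Gamma$. Let $\Theta_j(x)\in(-\frac12,2\pi-\frac12)$ be the argument of $P_jx$, measured from $P_jx_{k_j}$.

We shall see that $\operatorname{span}\{x_{k_j},q_{k_j}\}$ is the graph of a real-linear map $K_j:\Pi_j\to W\cap\Pi_j^\perp$. On the rays of stage $j$ we announce the values and gradients of $\frac12\|x\|^2+\phi_1+\psi_j$, where
$$\psi_j(x)=\Psi_j+(\Psi_{j+1}-\Psi_j)\,\omega(\Theta_j(x)-2)+\chi(\Theta_j(x))\,x^TK_j(\mathrm iP_jx). \tag{3.10}$$
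The second term changes the additive constant, and the third corrects the plane of rotation.

The index $k_{j+1}$ is the first $k>k_j$ with $\Theta_j(x_k)\ge\pi$. The rays of stage $j$ are the $\ell_k$ with $k_j\le k<k_{j+1}$. Near $x_{k_{j+1}}$, both $\psi_j$ and $\psi_{j+1}$ equal $\Psi_{j+1}$.

**Lemma 3.6** *For all legal steps the construction is well defined, and each stage $j\ge1$ has the following properties.*

*(a) Its iterates satisfy $f_k\asymp r_k^2\asymp R_j^2$ and $p_kf_k^{1+\nu}\asymp J^2$.*

*(b) We have $\eta_j\le C\varepsilon_j\le C\varepsilon$, $\|K_j\|\le C\varepsilon\eta_j$ and $|\Psi_{j+1}-\Psi_j|\le C\eta_j^4R_j^2$. If the stage is completed, then $\eta_{j+1}=(1+O(\varepsilon))\eta_j$.*

*(c) Every point $x$ on its rays satisfies*
$$\|x\|\ge(1-C\varepsilon_j)R_j,\qquad \|x-P_jx\|\le C\eta_j\|x\|,\qquad 0\le\Theta_j(x)\le5.$$
*Moreover, $x$ is within $C\varepsilon\eta_j\|x\|$ of a plane $\mathbb Ce^{z(x)B}\Gamma$, where $|\operatorname{Re}z(x)|\le C\eta_j$ and $s_j\le\operatorname{Im}z(x)\le s_{j+1}$. If $\Theta_j(x)>2$, then $\operatorname{Im}z(x)\ge s_j+c\eta_j$.*

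*(d) For every such $x$ and every $\varrho\ge\|x\|$,*
$$0\le\Psi_j,\Psi_{j+1}\le\frac\nu2\varrho^2\Big(1-\frac12\min\{1,\varrho\}^\gamma\Big).$$

**Proof** We use induction on $j$. The hypotheses are that $K_j$ exists, that $(\mathrm iP_jx_{k_j})^Tq_{k_j}<0$, and that
$$R_j\le R_1,\quad\|K_j\|\le\eta_j,\quad Q:=R_j\|q_{k_j}\|\ge\varepsilon JR_j^{-\nu},\quad|\Psi_{j+1}-\Psi_j|\le5\varepsilon_j^4R_j^2. \tag{3.11}$$
For $j=1$ they follow from (3.2), since $K_1=0$ and $\Psi_1=\Psi_2=0$. No unspecified constant occurs in (3.11), so the constants below do not depend on $j$.

By (3.11), $\eta_j\le C\varepsilon_j$ and $1/Q\le\varepsilon_j^4$. Also $f_{k_j}\ge R_j^2/4$. If $\Psi_{j+1}\neq\Psi_j$, then $f_{k_j}<\frac1{16}$, so $R_j\le\frac12$ and $\eta_j\ge2^{-8}\varepsilon_j$. This proves the bound on $\Psi_{j+1}-\Psi_j$ in (b). Consequently, wherever $\|P_jx\|\ge\frac12\max\{\|x\|,R_j\}$ and $0\le\Theta_j(x)\le5$,
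$$|\psi_j-\Psi_j|\le C\eta_j\|x\|^2,\qquad\|\nabla\psi_j\|\le C\eta_j\|x\|,\qquad\|\nabla^2\psi_j\|\le C\eta_j. \tag{3.12}$$

*Step 1: rough bounds within the stage.* Write $\vartheta_k=\Theta_j(x_k)$. Suppose that the following hold at all iterates of the stage up to $x_k$:

- $0\le\vartheta_k<\pi$ and $0.9\le r_k/R_j\le1.1$;
- $(\mathrm iP_jx_k)^Tq_k<0$;
- $\operatorname{span}\{x_k,q_k\}$ is the graph of a map $T_k:\Pi_j\to W\cap\Pi_j^\perp$ with $\|T_k\|\le0.01$.

They hold for $k=k_j$, with $T_{k_j}=K_j$. By (3.9) and (3.12), $g_k=x_k+O(\varepsilon_jR_j)$. Since $g_k^Tq_k=1$ and $\|q_k\|\ge Q/R_j$, the angle between $x_k$ and $-q_k$ is $\pi/2+O(\varepsilon_j)$. Thus on $\ell_k$,
$$\|x\|\ge(1-C\varepsilon_j)r_k,\qquad\vartheta_k\le\Theta_j(x)\le\vartheta_k+1.6. \tag{3.13}$$
So (3.10) is defined on the whole ray, and Lemma 3.3 applies with $\tau=\varepsilon_j$.

The step has length $h_k\|q_k\|\le3R_j/Q$, and it increases $\Theta_j$ by at least $0.85\,h_k\|q_k\|/R_j$. Hence the path from $x_{k_j}$ to $x_{k+1}$ has length at most $4R_j$, and
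$$0\le f_{k_j}-f_{k+1}\le4R_j^2/Q. \tag{3.14}$$
Comparing the announced values at these two points gives
$$|r_{k+1}/R_j-1|\le C(\eta(r_{k+1})+\eta_j+1/Q).$$
By (3.9), $\eta(r_{k+1})\le\eta_j+C\varepsilon|r_{k+1}/R_j-1|$. Therefore
$$|r_{k+1}/R_j-1|\le C(\eta_j+1/Q)\le C\varepsilon_j. \tag{3.15}$$
Both $\eta_j$ and $1/Q$ are at most $C\varepsilon(1-R_j+J^{-1/2})$. For $1/Q$ this follows from $1/Q\le C/(\varepsilon J)$, $J\ge\varepsilon^{-5}$ and $R_j\le R_1$. Hence
$$\bar\eta(r_{k+1})=(1+O(\varepsilon))\eta_j. \tag{3.16}$$

The gradient $g_{k+1}$ is a multiple of $x_{k+1}$ plus the vector
$$v=\eta(r_{k+1})Bx_{k+1}+\nabla\psi_j(x_{k+1})\in W,\qquad \|v\|\le C\eta_jR_j.$$
Put $y=P_jx_{k+1}$. Since $\|q_{k+1}-q_k\|\le C/R_j$, we have $(\mathrm iy)^Tq_{k+1}\le-cR_j\|q_k\|$. So the new plane, which is spanned by $x_{k+1}$ and $q_k+w_{k+1}v$, is again a graph with the required orientation. Evaluating $T_{k+1}-T_k$ on the projections of these two vectors gives
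$$(T_{k+1}-T_k)\xi=w_{k+1}\frac{(\mathrm iy)^T\xi}{(\mathrm iy)^Tq_{k+1}}\,(v-P_jv-T_kP_jv),\qquad\xi\in\Pi_j. \tag{3.17}$$
This increment has norm at most $C\eta_jh_k\|q_k\|/R_j$. Summing gives $\|T_{k+1}\|\le C\eta_j$. With (3.15), this shows that the suppositions persist until the stage ends. The three displayed bounds in (c) follow.

*Step 2: growth of $p_k$.* By (3.11), (3.12), (3.14) and (3.15), every iterate of the stage, including the last, satisfies
$$f_k-H(f_k)=(1+O(\varepsilon_j))\frac{R_j^2}2=(1+O(\varepsilon_j))\frac{\|g_k\|^2}2. \tag{3.18}$$
In particular $f_k\asymp R_j^2$. For $0<t\le1$ we have $t/(t-H(t))=1+\nu+O(t^{\gamma/2})$. Also $(f_k-f_{k+1})/f_k=O(Q^{-2})$. Hence (3.1) gives
$$\ln\frac{p_{k+1}}{p_k}=(1+\nu)\ln\frac{f_k}{f_{k+1}}+O\big(f_k^{\gamma/2-1}(f_k-f_{k+1})\big).$$
Over all steps since $k_1$, the error terms sum to at most $C\int_0^1t^{\gamma/2-1}dt$ in absolute value. Since $p_{k_1}\asymp J^2$ and $f_{k_1}\asymp1$, this proves (a).

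For $t=f_{k_j}\ge R_j^2/4$, the definition of $H$ gives $H(t)\le\nu(1-\min\{1,R_j\}^\gamma)(t-H(t))$. By (3.18) and (3.11),
$$\Psi_j,\Psi_{j+1}\le\frac\nu2R_j^2\big(1-\min\{1,R_j\}^\gamma+C\varepsilon_j\big).$$
The upper bound in (d) increases with $\varrho$, and $\varrho\ge(1-C\varepsilon_j)R_j$. So (d) holds when $\varepsilon$ is small.

*Step 3: motion of the plane.* Let $u(\vartheta)$ be the unit vector of $\Pi_j$ with argument $\vartheta$, and put $u=u(\vartheta_{k+1})$. By Step 1 and Lemma 3.3, each of the following holds up to a factor $1+O(\varepsilon)$:
$$\vartheta_{k+1}-\vartheta_k=\frac{h_k\|q_k\|}{R_j},\qquad w_{k+1}=\frac{h_kp_k}{R_j^2},\qquad(\mathrm iy)^Tq_{k+1}=-R_j\|q_k\|.$$
Since $B\Pi_j\perp\Pi_j$ and $\nabla\Theta_j\in\Pi_j$,
$$v-P_jv-T_kP_jv=R_j\big[\eta(r_{k+1})Bu+\chi(\vartheta_{k+1})K_j(\mathrm iu)+O(\varepsilon\eta_j)\big].$$

By (3.16) we may replace $\eta(r_{k+1})$ by $\eta_j$ here, unless $r_{k+1}>1-J^{-2}$. In that exceptional case $\eta_j=O(J^{-4})$, so $f_{k+1}\ge\frac12-CJ^{-2}$. By legality and (a), all steps from $x_{k_1}$ to such an iterate have $\sum h_l\le CJ^{-2}$ and $\|q_l\|\le CJ$. Their total length is $O(1/J)$, so making the replacement there as well costs only $O(\eta_j/J)$.

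Summing (3.17) now gives a Riemann sum with mesh $O(\varepsilon)$. Thus
$$T_k\xi=K_j\xi-\int_0^{\vartheta_k}\big((\mathrm iu)^T\xi\big)\big[\eta_jBu+\chi(\vartheta)K_j(\mathrm iu)\big]d\vartheta+O(\varepsilon\eta_j\|\xi\|), \tag{3.19}$$
where $u=u(\vartheta)$ under the integral. By direct integration and (3.8),
$$\int_0^\pi\big((\mathrm iu)^T\xi\big)u\,d\vartheta=-\frac\pi2\mathrm i\xi,\qquad\int_0^\pi\chi(\vartheta)\big((\mathrm iu)^T\xi\big)\mathrm iu\,d\vartheta=\xi.$$
At $k=k_{j+1}$ we have $\vartheta_k=\pi+O(\varepsilon)$. The terms containing $K_j$ therefore cancel, and
$$\xi+T_k\xi=e^{\mathrm i\pi\eta_jB/2}\xi+O(\varepsilon\eta_j\|\xi\|).$$
The main term lies in $\Pi_{j+1}$. Hence $K_{j+1}$ exists, the orientation is preserved, and $\|K_{j+1}\|\le C\varepsilon\eta_{j+1}$ by (3.16).

The other hypotheses in (3.11) also pass to stage $j+1$. The bound on $Q$ follows from (a). The bound on $\Psi_{j+2}-\Psi_{j+1}$ follows from (3.14) and (3.15). If $R_{j+1}\ge1$, then $R_{j+1}^2/2\le f_{k_{j+1}}\le R_1^2/2$. This closes the induction and proves (b).

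*Step 4: points on the rays.* Let $x\in\ell_k$ and $\xi=P_jx$, so that $x=\xi+T_k\xi$. We have $u(\vartheta)=e^{\mathrm i(\vartheta-\Theta_j(x))}\xi/\|\xi\|$. Thus (3.19) and (b) give
$$x=e^{\eta_jAB}\xi+O(\varepsilon\eta_j\|x\|),\qquad A=\int_0^{\vartheta_k}e^{\mathrm i(\vartheta-\Theta_j(x))}\sin(\vartheta-\Theta_j(x))\,d\vartheta\in\mathbb C.$$
Take $z(x)=\mathrm is_j+\eta_jA$. Here $\operatorname{Im}A=\int_0^{\vartheta_k}\sin^2(\vartheta-\Theta_j(x))\,d\vartheta$ lies in $[0,\pi/2]$. If $\Theta_j(x)>2$, then $\vartheta_k\ge0.4$ by (3.13), so $\operatorname{Im}A\ge c$. This completes the proof of (c). □

**Lemma 3.7** *Suppose that data have been announced on at most $N$ rays and that the steps between them were legal. Then these data, together with $f(0)=0$ and $g(0)=0$, extend to a function in $\mathcal F_{\mu,L}$.*

**Proof** Write the announced value and gradient at $x$ as $\frac12\|x\|^2+\phi(x)$ and $x+v(x)$. Put
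$$\Lambda=|\phi(y)-\phi(x)-v(x)^T(y-x)|+\|v(y)-v(x)\|\,\|y-x\|.$$
It suffices to prove, for all pairs $x,y$, that
$$\Lambda\le\frac\nu2\|y-x\|^2. \tag{3.20}$$
Indeed, for $x\ne y$ this implies $t:=\|v(y)-v(x)\|/\|y-x\|\le\nu/2$. Since $\mu L=1$, we then have
$$\frac{(1-\mu+t)^2}{2(L-\mu)}\le\frac{1-\mu}2-\frac\nu2+t,$$
and (2.1) follows from (3.20).

If the second phase has not started, there is nothing to prove. Otherwise call the first phase stage $0$, with $\psi_0=\Psi_0=0$, $\eta_0=\eta_1$ and $z(x)=0$. Let $x$ and $y$ lie on rays of stages $j\le j'$. All estimates below hold for both orders of the pair. Put
$$\varrho=\max\{\|x\|,\|y\|\},\qquad\varepsilon_*=\varepsilon\min\{1,\varrho\}^\gamma,\qquad S=\eta_j+\dots+\eta_{j'}.$$
Lemma 3.6 and the monotonicity of $f_k$ give $\eta_l\le C\varepsilon_*$ for $l\ge j$, and $R_l\le C\varrho$ for $l\ge\max\{j,1\}$.

The quantity $\Lambda$ is subadditive in the data. By (3.9), the contribution of $\phi_1$ is at most $C\varepsilon_*\|x-y\|^2$. Let $\Lambda_\psi$ be the contribution of $\psi_j$ and $\psi_{j'}$. We claim that either $\Lambda_\psi\le C\varepsilon\|x-y\|^2$, or
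$$\|x-y\|\ge c\varrho\min\{1,S\}. \tag{3.21}$$

(i) Let $j'=j$. For $j=0$ we have $\Lambda_\psi=0$. For $j\ge1$ and $|\Theta_j(x)-\Theta_j(y)|\le1$, the bounds (3.12) hold on the segment $[x,y]$ and give the first alternative. Otherwise the two arguments differ by a number in $[1,5]$, and $\|x-y\|\ge c\varrho$.

(ii) Let $j'=j+1$ and $\Theta_{j'}(y)\le2$. If $j=0$ or $\Theta_j(x)\ge3$, then both local terms have value $\Psi_{j+1}$ and gradient zero, so $\Lambda_\psi=0$. Otherwise $\Theta_j(x)\in[0,3]$, while $\Theta_j(y)=\pi+\Theta_{j'}(y)+O(\varepsilon)\in[3.1,5.2]$. Again $\|x-y\|\ge c\varrho$.

(iii) In all remaining cases, Lemma 3.6(b) and (c) give
$$cS\le\operatorname{Im}z(y)-\operatorname{Im}z(x)\le C\varepsilon N\le N+1.$$
By Lemmas 3.5 and 3.6(c), the sine of the angle between $x$ and $y$ is at least $c\min\{1,S\}-C\varepsilon(\eta_j+\eta_{j'})$. This also holds for $j=0$, because then $y\in W$ and the projection of $x$ onto $W$ lies in $\mathbb C\Gamma$. So (3.21) holds.

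The claim is proved. The cases also show that the announced values and gradients agree wherever two rays intersect.

The first alternative implies (3.20), so assume (3.21). By Lemma 3.6, on the rays of stage $l$ the last term in (3.10) is $O(\varepsilon\eta_l^2\|x\|^2)$, and $\nabla\psi_l=O(\varepsilon\eta_l\|x\|)$. Let $\Psi(x)$ denote the sum of the first two terms in (3.10), and let $\eta_*=\max\{\eta_j,\eta_{j'}\}$. Then
$$\Lambda_\psi\le|\Psi(x)-\Psi(y)|+C\varepsilon\eta_*^2\varrho^2+C\varepsilon\eta_*\varrho\|x-y\|. \tag{3.22}$$

Suppose first that $S\le1/\varepsilon_*$. By Lemma 3.6(b),
$$|\Psi(x)-\Psi(y)|\le C\varrho^2\sum_{l=j}^{j'}\eta_l^4\le C\varrho^2\min\{\varepsilon_*^2S^2,\varepsilon_*^3S\}\le C\varepsilon^2\varrho^2\min\{1,S\}^2.$$
Since $\eta_*\le\min\{1,S\}$, (3.21) and (3.22) give $\Lambda\le C\varepsilon\|x-y\|^2$, which implies (3.20).

Suppose next that $S>1/\varepsilon_*$. Then we are in case (iii). The second inequality of Lemma 3.5 gives $|x^Ty|\le C\varepsilon_*\|x\|\|y\|$, so $\|x-y\|^2\ge(1-C\varepsilon_*)\varrho^2$. On the other hand, (3.22) and Lemma 3.6(d) give
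$$\Lambda\le\frac\nu2\varrho^2\Big(1-\frac{\varepsilon_*}{2\varepsilon}\Big)+C\varepsilon_*\varrho^2.$$
For small $\varepsilon$, these two estimates imply (3.20).

The last bound on $\Lambda$ also holds for a pair consisting of the origin and a point on a ray, and then $\|x-y\|=\varrho$. So (3.20) holds for all pairs, and Lemma 2.2 completes the proof. □

**Theorem 3.8** *Let $0<\mu<L$ and $0<\sigma<1$. There are $c_0>0$ and $n_0$, depending only on $\kappa$ and $\sigma$, with the following properties.*

*(1) Let $N\ge1$ and $n\ge n_0+2N$. For every rule on $\Re^n$ satisfying Assumption 3.1, there are $f\in\mathcal F_{\mu,L}$ and $x_1\ne x^*$ for which the DY method satisfies*
$$f_{k+1}-f^*\ge c_0\,(f_1-f^*)\,k^{-(\sqrt\kappa+1)/(\sqrt\kappa-1)} \tag{3.23}$$
*for $k=1,\dots,N$.*

*(2) For every rule on $\ell^2$ that satisfies Assumption 3.1 at all iterations, there are $f\in\mathcal F_{\mu,L}$ and $x_1\neq x^*$ for which (3.23) holds for all $k\ge1$.*

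**Proof** (1) Let the rule play the opponent. If its first $k-1$ steps are legal, then by Lemma 3.7 the data on $\ell_1,\dots,\ell_k$ come from a function in $\mathcal F_{\mu,L}$ with $x^*=0$ and $f^*=0$. By Assumption 3.1, its $k$th step is legal too. After $N$ steps, let $f$ be an extension given by Lemma 3.7. The rule is deterministic, so its run on $f$ is the constructed run.

For $k\le k_1$, and for all $k$ if the second phase is never reached, we have $r_k>1$ and hence $f_k\ge\frac14$. For $k\ge k_1$ we have $f_k\le1$, and Lemmas 3.3 and 3.6(a) give
$$f_k-f_{k+1}\le\frac3{p_k}\le CJ^{-2}f_k^{1+\nu}\le\frac12f_k^{1+\nu}.$$
Thus $f_{k+1}^{-\nu}\le f_k^{-\nu}+1$. In all cases $f_{k+1}\ge(k+4)^{-1/\nu}$. Since $f_1=R_0^2/2$, (3.23) holds with $c_0=2\cdot5^{-1/\nu}R_0^{-2}$.

(2) Use the same construction, with $W$ identified with the complex space $L^2([-1,1],dt/2)$, with $\Gamma=1$, and with $B$ the multiplication by $t$. In the proof of Lemma 3.5 the sums become integrals and the first formula becomes $|\sin s|/s$. That lemma then holds for all $s>0$. This was the only place where the bound $N$ was needed, so Lemma 3.7 applies to all rays of the infinite run at once. □

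**Corollary 3.9** *Let $0<\sigma\le\frac34$.*

*(1) Let $\kappa>1$ and $n\ge n_0+2N$. With the infimum taken over the rules of Assumption 3.1,*
$$\inf_{\text{rules}}\ \sup_{f\in\mathcal F_{\mu,L},\ x_1\ne x^*}\ \frac{f_{N+1}-f^*}{f_1-f^*}\ \asymp\ N^{-(\sqrt\kappa+1)/(\sqrt\kappa-1)}.$$
*This order is attained without line search by (1.5) with $\delta_k=k/(2N)$.*

*(2) For no $t>0$ does such a rule guarantee $f_{N+1}-f^*=O(L\|x_1-x^*\|^2N^{-1-t})$ on all functions in $\mathcal F_{0,L}$ that have a minimizer, uniformly in the dimension. Thus the exponent in (2.11) is optimal for these rules.*

**Proof** Part (1) combines Lemma 2.5 with Theorems 2.7 and 3.8. For part (2), apply Theorem 3.8 with a fixed $\kappa$ so large that $1/\nu<1+t$, and use $f_1-f^*\ge\frac\mu2\|x_1-x^*\|^2$. □

## 4. Final remarks

For the DY method on strongly convex functions, these results settle the design of deterministic sufficient-decrease steplengths as far as the dimension-free worst-case order is concerned. The formula of [7] with a linearly increasing parameter has the optimal order. With a small constant parameter it comes arbitrarily close to the optimal exponent and does not need $N$. Steepest descent converges linearly on the same class, so the polynomial rate is a limitation of the unrestarted direction (1.3).

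The constants in the two bounds have not been optimized, and we do not determine their dependence on $\kappa$. The hard function depends on the rule, and its dimension grows with $N$. It has a Lipschitz gradient, but no further smoothness is claimed. The lower bound therefore does not exclude faster convergence in a fixed dimension, under stronger smoothness assumptions, or with restarts. It also does not cover randomized rules, or rules that violate (1.4) for every fixed $\sigma$, such as nonmonotone ones. Whether such rules can make the unrestarted DY method converge linearly at a dimension-free rate is left open.
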